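# A BRONSHTEIN THEOREM OF ALL ORDERS FOR SYMMETRIC FUNCTIONS OF REAL ROOTS WITH APPLICATIONS TO LÖWNER OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a monic real-rooted polynomial of degree $n$ has coefficients of class $C^{n-1,1}$, then its ordered roots are locally Lipschitz, by a theorem of Bronshtein. Even for $C^\infty$ coefficients, the roots need not admit a $C^{1,\alpha}$ choice. We show that, under Bronshtein's hypothesis, a symmetric function $f$ of the roots is nevertheless of class $C^{k,\alpha}$, of class $C^k$, or $k$ times differentiable at a point whenever both $f$ and the coefficients are. Strong semismoothness of the $k$th derivative of $f$ is inherited when the coefficients are of class $C^{m-1,1}$, $m=\max\{k+2,2n\}$. In the Hölder and strong semismoothness results, the regularity required of the coefficients is optimal in the Hölder scale. The proofs rest on one pointwise estimate for equivariant maps of compact Lie groups and use no eigenvectors. As applications, we extend the inheritance of differentiability and semismoothness by symmetric-matrix-valued functions, at all orders, to the Löwner operator of every Gårding hyperbolic polynomial and to smooth, uniformly diagonalizable matrix families with real spectrum.

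**Key words.** hyperbolic polynomial, spectral function, Löwner operator, semismooth function, Bronshtein's theorem, orbit space

**AMS subject classifications.** 49J52, 26C10, 47A56, 58C25, 90C25

## 1. Introduction

Let $U$ be an open subset of $\mathbb R^q$, let $n\ge2$, and consider polynomials

$$P_x(z)=z^n+c_1(x)z^{n-1}+\cdots+c_n(x),\qquad x\in U,\tag{1}$$

that are *hyperbolic*, i.e., have only real roots. Put $c:=(c_1,\dots,c_n)$, and let $\lambda(x)$ be the vector of roots in nonincreasing order. A symmetric function $f:\mathbb R^n\to\mathbb R$ then determines the function

$$F(x):=f(\lambda(x)).\tag{2}$$

We ask how much of the regularity of $f$ survives in $F$.

Much is known when $P_x$ is the characteristic polynomial of a symmetric matrix $x$. Ball [2] and Sylvester [30] treated the Hölder and $C^k$ classes. Lewis and Sendov [17] treated twice differentiability at a point, and Sendov [27] treated higher orders for distinct eigenvalues or separable $f$. The gradient of a separable $F$ is a *Löwner operator*, which applies a scalar function to the eigenvalues of $x$. Extending work of Sun and Sun [28], Chen, Qi, and Tseng [11] proved that this operator inherits Lipschitz continuity, directional and Fréchet differentiability, and semismoothness. They also suggested a corresponding analysis of higher order. Semismoothness results have since been obtained for spectral functions [23], Euclidean Jordan algebras [29], and spectral operators [14]. All of this work uses the matrix, or the algebra, behind the polynomial.

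For a general family (1), the two obvious approaches lose derivatives. The first is the chain rule. Bronshtein's theorem [8], in the form of [19], makes $\lambda$ locally Lipschitz when $c\in C^{n-1,1}$. In one variable the roots can be chosen $C^1$ if $c\in C^n$, and twice differentiable if $c\in C^{2n}$ [13]. However, even for $n=2$ and $c\in C^\infty$, there may be no $C^{1,\alpha}$ choice for any $\alpha>0$ [5]; see also the survey [21]. The second approach is to express $f$ through the elementary symmetric polynomials. This divides the order of differentiability by $n$ [3].

In this paper we show that neither loss occurs in $F$. Write $\mathrm{Lip}^s$ for the local Hölder class of order $s>0$, with $\mathrm{Lip}^k=C^{k-1,1}$ for integer $k$. Proposition 5.1 gives the following.

- If $c\in\mathrm{Lip}^n$, then $F$ is of class $\mathrm{Lip}^s$, of class $C^k$, or $k$ times differentiable at a point, as soon as both $f$ and $c$ are.
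- If $c\in\mathrm{Lip}^{\max\{k+2,2n\}}$ and $\nabla^kf$ is strongly semismooth, then so is $\nabla^kF$.

Bronshtein's theorem is the case $s=1$. The exponents $\max\{s,n\}$ and $\max\{k+2,2n\}$ are optimal for all $s$, $k$, and $n$ (Proposition 5.2).

Behind these statements is a principle for an arbitrary compact Lie group. Consider $\langle g(\lambda(x)),\pi(x)\rangle$, where $g$ is equivariant and $\pi$ is a locally bounded weight. Neither $\lambda$ nor $\pi$ need be continuous. If finitely many polynomial invariants of $(\lambda,\pi)$ are smooth enough, then this expression inherits the regularity of $g$ (Propositions 4.2–4.4).

The closest earlier result is the theorem of Parusiński and Rainer [20] that sufficiently smooth curves in an orbit space have Lipschitz lifts. We take from [1, 19, 20] the method of rescaling the invariants and inducting on isotropy groups. We add two steps to it. An averaged Taylor polynomial of $g$ is removed at each stage of the induction, which gives an estimate of arbitrary order at a single point (Proposition 3.3). Semismoothness then follows by applying that estimate with the dilation parameter as an extra variable.

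Section 5 applies the principle to Gårding hyperbolic polynomials, which underlie hyperbolic programming. For these, Bauschke, Güler, Lewis, and Sendov [4] proved that convexity is inherited, and they obtained first-order calculus under an additional isometry hypothesis. Questions about a single line can be reduced to matrices by the Helton–Vinnikov theorem [16]; see [25] for the regularity of the roots. Globally, however, there may be no definite determinantal representation of any power of the polynomial [6], and a recent preprint [18] reports hyperbolicity cones with no semidefinite lift. We show that the Löwner operator of every Gårding hyperbolic polynomial still inherits all the properties considered here, including strong semismoothness (Proposition 5.3). Nonsymmetric matrices with real spectrum are treated in Proposition 5.4, and section 6 records some limitations.

All spaces are finite-dimensional and Euclidean, with norm $|\cdot|$. The open ball of radius $r$ about the origin is $B_r$, and $\nabla^j$ is the $j$th derivative. The letter $C$ denotes a constant that may change from line to line.

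## 2. Basic properties

This section defines the regularity classes and puts them in forms that behave well under dilation. Let $\Phi$ be a map between Euclidean spaces.

For $s>0$, write $s=l+\alpha$ with $l$ an integer and $0<\alpha\le1$. For an open set $\Omega$, put

$$\|\Phi\|_{\mathrm{Lip}^s(\Omega)}:=\max_{j\le l}\,\sup_\Omega|\nabla^j\Phi|+\sup_{x\ne y\in\Omega}\frac{|\nabla^l\Phi(x)-\nabla^l\Phi(y)|}{|x-y|^\alpha}.$$

The class $\mathrm{Lip}^s$ consists of the maps for which this norm is locally finite. We call $\Phi$ *$k$ times differentiable at $x$* if $\nabla^{k-1}\Phi$ exists near $x$ and is Fréchet differentiable at $x$.

We also use pointwise norms, in the manner of Calderón and Zygmund [9]. Let $\|\Phi\|_{s,x}$ be the infimum of all $M$ for which some polynomial $T$ of degree less than $s$ satisfies

$$|\Phi(x+h)|\le M,\qquad|\Phi(x+h)-T(x+h)|\le M|h|^s\qquad\forall h\in B_1.\tag{3}$$

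The coefficients of $T(x+\cdot)$ are then at most $CM$ in size. If $\Phi$ is defined on the whole space, we define $[\Phi]_{s,x}$ in the same way, with the second inequality required for all $h$. By Taylor's formula, $[\Phi]_{s,x}$ is at most a constant times the global $\mathrm{Lip}^s$ norm.

**LEMMA 2.1.** *For $s>0$, the following results hold.*

(a) *If $\|\Phi\|_{s,0}\le A$, $0<s'\le s$, and $\Theta$ is a $C^\infty$ map, then $\|\Theta\circ\Phi\|_{s',0}\le C$, where $C$ depends on $\Phi$ only through $A$.*

(b) *Let $0<r\le1$. If $\|\Phi(r\,\cdot)\|_{s,0}\le Mr^s$ and $|\Phi(x)|\le M|x|^s$ for $r\le|x|<1$, then $\|\Phi\|_{s,0}\le CM$.*

(c) *If $\|\Phi\|_{s,x}\le M$ for every $x$ in an open set $\Omega$, then $\|\Phi\|_{\mathrm{Lip}^s(\Omega)}\le CM$.*

*In* (b) *and* (c)*, $C$ depends only on $s$ and the dimensions.*

*Proof.* (a) With $T$ as in (3), we have $|\Theta(\Phi(h))-\Theta(T(h))|\le C|h|^s$. Now expand the smooth map $\Theta\circ T$.

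(b) Let $Q$ be the polynomial for $\Phi(r\,\cdot)$, and put $T(x):=Q(x/r)$. This gives the required bound for $|x|<r$. The coefficients of $Q$ are at most $CMr^s$ and its degree is less than $s$, so $|T(x)|\le CM|x|^s$ for $|x|\ge r$.

(c) Let $T_x$ be the polynomial at $x$, and put $\Phi_j(x):=\nabla^jT_x(x)$. Then $\Phi_0=\Phi$ and $|\Phi_j|\le CM$. If $x,y\in\Omega$ and $0<\delta:=|x-y|\le1/2$, then $|T_x-T_y|\le CM\delta^s$ on $y+B_\delta$. Hence

$$|\Phi_j(y)-\nabla^jT_x(y)|\le CM\delta^{s-j},\qquad j\le l.$$

For $j<l$ this gives $\nabla\Phi_j=\Phi_{j+1}$, and for $j=l$ it is the Hölder estimate. For $\delta>1/2$, the bound on $\Phi_l$ suffices. □

Let $\Phi$ be Lipschitz near $x$, with Clarke generalized Jacobian $\partial\Phi$ [12]. It is *semismooth* at $x$ if it is directionally differentiable at $x$ and

$$\sup_{J\in\partial\Phi(x+h)}|\Phi(x+h)-\Phi(x)-Jh|=o(|h|).\tag{4}$$

It is *$\rho$-order semismooth* if, in addition, the left-hand side is $O(|h|^{1+\rho})$, and *strongly semismooth* if this holds with $\rho=1$ [11, 24]. We always take $0<\rho\le1$. The next lemma is a variant of a criterion in [28].

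**LEMMA 2.2.** *Let $\Phi$ be Lipschitz near $x=0$ with $\Phi(0)=0$. Put $\Phi_t(y):=\Phi(ty)/t$ and fix $R>0$. Then* (4) *holds (respectively, holds with $O(|h|^{1+\rho})$) if and only if, for small $t>0$,*

$$\sup_{B_R}|\Phi_{t'}-\Phi_t|\le\omega(t)\,\frac{t'-t}{t}\qquad\forall t'\in[t,2t],\tag{5}$$

*where $\omega(t)=o(1)$ (respectively, $\omega(t)=O(t^\rho)$).*

*Proof.* Wherever the Lipschitz curve $\tau\mapsto\Phi(\tau y)$ is differentiable, its derivative is $Jy$ for some $J\in\partial\Phi(\tau y)$ [12, sec. 2.6]. At such points,

$$\partial_\tau\Phi_\tau(y)=\tau^{-2}\big(J\tau y-\Phi(\tau y)\big).$$

Integration over $[t,t']$ gives (5).

Conversely, let $\Phi$ be differentiable at $h\ne0$. Take $t=2|h|/R$ and $y=h/t$ in (5), and let $t'\downarrow t$. This gives $|\nabla\Phi(h)h-\Phi(h)|\le t\omega(t)$. We may assume $\omega$ nondecreasing. Taking limits and convex combinations then gives the estimate for all $J\in\partial\Phi(h)$. □

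In particular, semismoothness and $\rho$-order semismoothness pass to sums and to compositions with affine maps.

## 3. Perturbation results for invariants

Let a compact Lie group $G$ act orthogonally on spaces $V$ and $W$. A map $g:V\to W$ is *equivariant* if $g(\gamma v)=\gamma g(v)$ for all $\gamma\in G$. An equivariant polynomial map is a *covariant*.

By Hilbert's finiteness theorem, finitely many homogeneous polynomials $\sigma_i$ of positive degree generate the algebra of invariant polynomials on $V$. Likewise, finitely many homogeneous covariants $\kappa_j$ generate the covariants as a module over this algebra [22]. With $\sigma:=(\sigma_i)_i$, we call

$$\Sigma(v,w):=\big(\sigma(v),\,(\langle\kappa_j(v),w\rangle)_j\big)$$

a *generating system*. Its components satisfy $\Sigma_i(tv,w)=t^{d_i}\Sigma_i(v,w)$ for all real $t$. We fix an integer $d\ge2$ with $d_i\le d$ for all $i$, and say that $\Sigma$ has degree at most $d$.

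Call a polynomial on $V\times W$ *admissible* if it is invariant and has degree at most one in $w$. Every admissible polynomial is a polynomial in $\Sigma$. Since $|v|^2$ is a polynomial in $\sigma$, the map $\sigma$ is proper. It also separates orbits.

For arbitrary maps $\lambda$ and $\pi$ from a subset of $\mathbb R^q$ to $V$ and $W$, define

$$a(x):=\Sigma(\lambda(x),\pi(x)),\qquad g^\square(x):=\langle g(\lambda(x)),\pi(x)\rangle.\tag{6}$$

We call $a$ the *data* of $(\lambda,\pi)$. For equivariant $g$, neither $a$ nor $g^\square$ changes when $\lambda(x)$ and $\pi(x)$ are both multiplied by an element $\gamma(x)\in G$.

The function (2) is the case where $G$ permutes the coordinates of $V=\mathbb R^n$, the action on $W=\mathbb R$ is trivial, and $\pi\equiv1$. Then we may take $a=(c,1)$ and $d=n$.

We quote two classical results. Part (a) is due to Schwarz [26], with the equivariant version in [22]. Part (b) is the slice theorem [7, Chap. VI].

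**LEMMA 3.1.** (a) *Every invariant $C^\infty$ function on $V$ has the form $\theta\circ\sigma$, and every equivariant $C^\infty$ map $V\to W$ has the form $\sum_j(\theta_j\circ\sigma)\kappa_j$, with $\theta$ and $\theta_j$ of class $C^\infty$.*

(b) *Let $v\in V$ have isotropy group $K$, and let $N$ be the normal space to the orbit $Gv$ at $v$. For some $\epsilon>0$, the map $[\gamma,\xi]\mapsto\gamma(v+\xi)$ is a diffeomorphism from $G\times_K(N\cap B_{2\epsilon})$ onto the open $2\epsilon$-neighborhood of $Gv$.*

For invariants, the following consequence is well known; see [20].

**LEMMA 3.2.** *In the situation of Lemma* 3.1(b)*, the triple $(K,N,W)$ has a generating system of degree at most $d$. For each of its generating systems $\Sigma'$, there is a $C^\infty$ map $\Theta$ with*

$$\Sigma'(\xi,w)=\Theta(\Sigma(v+\xi,w))\qquad\forall\xi\in N\cap B_\epsilon,\ w\in W.\tag{7}$$

*Proof.* Let $\kappa':N\to W$ be a covariant of $K$. The map $\gamma(v+\xi)\mapsto\gamma\kappa'(\xi)$ is well defined, smooth, and $G$-equivariant near $Gv$. Multiply it by an invariant cutoff and apply Lemma 3.1(a). This gives

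$$\kappa'(\xi)=\sum_j\theta_j(\sigma(v+\xi))\,\kappa_j(v+\xi),\qquad|\xi|<\epsilon.$$

In the same way, each $K$-invariant polynomial on $N$ equals some $\theta(\sigma(v+\xi))$ for $|\xi|<\epsilon$. This proves (7).

Now compare Taylor series at $\xi=0$ in these identities. They show that the homogeneous components of $\sigma_i(v+\xi)-\sigma_i(v)$ and of $\kappa_j(v+\xi)$ generate the invariants and covariants of $K$. These components have degree at most $d$. □

We now prove the estimate on which everything else depends. It assumes an expansion of the data at one point and an expansion of $g$ at one point. Its constant is uniform in $\lambda(0)$. In the setting of (1), it is therefore independent of the gaps between the roots.

**PROPOSITION 3.3.** *Let $\Sigma$ have degree at most $d$, let $s>0$ and $A>0$, and put $m:=\max\{s,d\}$. There is a constant $C$ with the following property. If $\lambda:B_1\to V$ and $\pi:B_1\to W$, where $B_1\subset\mathbb R^q$, satisfy*

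$$|\pi|\le A,\qquad\|a\|_{m,0}\le A,$$

*then every equivariant $g:V\to W$ satisfies*

$$\|g^\square\|_{s,0}\le C\,[g]_{s,\lambda(0)}.\tag{8}$$

*Proof.* We use induction on the dimension of $G$ and then on its number of components. Thus we assume the result for all proper closed subgroups of $G$, in all representations with a generating system of degree at most $d$.

We may suppose $[g]_{s,\lambda(0)}<1$. The bound on $a$ gives $|\lambda|\le C$, and hence $|g^\square|\le C$. Lemma 2.1(a), applied to a basis of the admissible polynomials of a given degree, shows that

$$\|S(\lambda,\pi)\|_{m,0}\le C\tag{9}$$

whenever $S$ is admissible with bounded degree and bounded coefficients. Let $V_0$ be the subspace of vectors fixed by $G$.

*Step 1. The estimate holds, for every $A$, when $\lambda(0)$ is restricted to a compact set $Z$ disjoint from $V_0$.*

Cover $Z$ by finitely many balls $v+B_{\epsilon/2}$, where $v\in Z$ and $\epsilon=\epsilon(v)$ is given by Lemma 3.1(b). It suffices to treat $\lambda(0)$ in one of them.

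Since $\sigma$ is proper and separates orbits, the image of this ball under $\sigma$ has positive distance from the image of $\{v':\operatorname{dist}(v',Gv)\ge\epsilon\}$. Also, $|a(x)-a(0)|\le C|x|$. So there is $\delta\in(0,1]$, independent of $(\lambda,\pi)$, such that $\operatorname{dist}(\lambda(x),Gv)<\epsilon$ on $B_\delta$.

After multiplying by suitable elements $\gamma(x)$, we may assume that $\lambda=v+\lambda'$ on $B_\delta$, with $\lambda'$ taking values in $N\cap B_\epsilon$. By equivariance, this does not change $[g]_{s,\lambda(0)}$.

The isotropy group $K$ is a proper subgroup because $v\notin V_0$. By Lemma 3.2, the pair $(\lambda'(\delta\,\cdot),\pi(\delta\,\cdot))$ has data $\Theta(a(\delta\,\cdot))$ for $(K,N,W)$, and these data have norm $\|\cdot\|_{m,0}$ at most $C$. Apply the induction hypothesis to the $K$-equivariant map $g(v+\cdot)|_N$. We obtain $\|g^\square(\delta\,\cdot)\|_{s,0}\le C$, and Lemma 2.1(b) gives (8).

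*Step 2. Removal of a covariant.*

Let $v_0$ be the orthogonal projection of $\lambda(0)$ onto $V_0$. Replace $\lambda$ by $\lambda-v_0$ and $g$ by $g(v_0+\cdot)$. By (9), this only enlarges $A$ by a bounded amount. So assume $\lambda(0)\perp V_0$, and put $r_0:=|\lambda(0)|$.

Since $m\ge2$, (9) gives a vector $b$ such that $|\lambda(x)|^2\le r_0^2+\langle b,x\rangle+C|x|^2$ on $B_1$. Adding the inequalities for $x$ and $-x$ yields a form of Glaeser's inequality [15]:

$$|\lambda(x)|\le C(r_0+|x|)\qquad\forall x\in B_1.\tag{10}$$

Choose a polynomial $T$ of degree less than $s$ with $|g(v)-T(v)|\le|v-\lambda(0)|^s$ on $V$. Using normalized Haar measure, put

$$\bar T(v):=\int_G\gamma^{-1}T(\gamma v)\,d\gamma,\qquad\varphi:=g-\bar T.$$

Then $\bar T$ is a covariant with bounded coefficients, so $\|\bar T^\square\|_{s,0}\le C$ by (9) and Lemma 2.1(a). It remains to estimate $\varphi^\square$. Since $g(v)=\gamma^{-1}g(\gamma v)$ and $|\gamma v-\lambda(0)|\le|v|+r_0$, we have

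$$|\varphi(v)|\le(|v|+r_0)^s,\qquad|\varphi^\square(x)|\le C(r_0+|x|)^s,\tag{11}$$

where the second inequality uses (10). If $r_0=0$, this finishes the proof. In particular, it covers the trivial group.

*Step 3. Rescaling.*

Suppose $r_0>0$. Put $r:=\min\{r_0,1\}$, so that $r\le r_0\le Cr$, and define

$$\tilde\lambda(y):=\lambda(ry)/r,\qquad\tilde\pi(y):=\pi(ry),\qquad\tilde\varphi(v):=r^{-s}\varphi(rv).$$

By (10), $\tilde\lambda$ is bounded on $B_1$. Hence so are the new data $\tilde a_i(y)=r^{-d_i}a_i(ry)$. Each $\tilde a_i$ differs from a polynomial of degree less than $m$ by at most $Cr^{m-d_i}|y|^m$. Since $m\ge d_i$, it follows that $\|\tilde a\|_{m,0}\le C$.

Similarly, $\tilde\varphi$ is bounded on $\tilde\lambda(0)+B_1$ by (11). It differs from the polynomial $r^{-s}(T-\bar T)(rv)$ by at most $|v-\tilde\lambda(0)|^s$. Hence $[\tilde\varphi]_{s,\tilde\lambda(0)}\le C$.

Finally, $\tilde\lambda(0)$ lies in the fixed compact set $\{v\perp V_0:1\le|v|\le C\}$. Step 1 therefore gives $\|\varphi^\square(r\,\cdot)\|_{s,0}\le Cr^s$. For $r\le|x|<1$, (11) gives $|\varphi^\square(x)|\le C|x|^s$. Lemma 2.1(b) now yields $\|\varphi^\square\|_{s,0}\le C$. □

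## 4. Continuity and differential properties of $g^\square$

In this section, $\lambda:U\to V$ is arbitrary, $\pi:U\to W$ is locally bounded, and $g:V\to W$ is equivariant. We fix $\bar x\in U$ and put $\bar v:=\lambda(\bar x)$. The data $a$ will always be at least of class $\mathrm{Lip}^d$ near $\bar x$.

Each proof begins with the same *normalization*. For $x$ near $\bar x$, the point $\lambda(x)$ is near $G\bar v$. As in Step 1 above, we may therefore assume $\lambda=\bar v+\lambda'$, with $\lambda'$ in the normal space $N$ at $\bar v$ and $\lambda'(\bar x)=0$. Replace $G$, $V$, $\lambda$, $g$, $a$ by $K$, $N$, $\lambda'$, $g(\bar v+\cdot)|_N$, $\Theta\circ a$. This leaves $g^\square$ unchanged and preserves every hypothesis below. So we may assume that $\bar x=0$ and $\lambda(0)=0$.

After normalization, $|\lambda|^2$ is a nonnegative $C^{1,1}$ function vanishing at $0$. Thus, for some $L\ge1$,

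$$|\lambda(x)|\le L|x|\quad\text{near }0.\tag{12}$$

Moreover, any Taylor polynomial $T$ of $g$ at $0$ is a covariant, by its uniqueness. Hence $T^\square$ is a polynomial in $a$.

Put $R:=4L$. Fix a smooth radial cutoff $\chi$ on $V$ that is supported in $B_R$ and equals $1$ for $|v|\le2L$. For $t\ne0$, define

$$\lambda_t(y):=\lambda(ty)/t,\qquad\pi_t(y):=\pi(ty).$$

**LEMMA 4.1.** *In the normalized situation, let $s>0$ and let $a$ be of class $\mathrm{Lip}^{\max\{s,d\}}$ near $0$. There is $C$ such that, for all small $t>0$ and all equivariant $\varphi$,*

$$\|\langle\varphi(\lambda_t),\pi_t\rangle\|_{\mathrm{Lip}^s(B_1)}\le C\|\varphi\|_{\mathrm{Lip}^s(B_R)}.\tag{13}$$

*Proof.* Put $m:=\max\{s,d\}$. By (12), $|\lambda_t|\le2L$ on $B_2$, so the data $t^{-d_i}a_i(t\,\cdot)$ are uniformly bounded there. At each $y\in B_1$, they have Taylor remainders at most $Ct^{m-d_i}|h|^m$. Their norms $\|\cdot\|_{m,y}$ are therefore uniformly bounded. Apply Proposition 3.3 to $\chi\varphi$ at each $y$, and then use Lemma 2.1(c). □

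**PROPOSITION 4.2.** *Let $\pi$ be locally bounded, $g$ equivariant, and $a$ of class $\mathrm{Lip}^d$ near $\bar x$.*

(a) *If $g$ is continuous at $\bar v$, then $g^\square$ is continuous at $\bar x$.*

(b) *Let $s>0$. If $a$ and $g$ are of class $\mathrm{Lip}^s$ near $\bar x$ and $\bar v$, respectively, then $g^\square$ is of class $\mathrm{Lip}^s$ near $\bar x$.*

*Proof.* Normalize. (a) The constant covariant $g(0)$ contributes a polynomial in $a$. The rest tends to zero by (12) and the boundedness of $\pi$.

(b) Apply (13) to $\varphi=g(t\,\cdot)$ for one small $t$. □

**PROPOSITION 4.3.** *Let $\pi$ be locally bounded, $g$ equivariant, $a$ of class $\mathrm{Lip}^d$ near $\bar x$, and $k\ge1$.*

(a) *If $a$ and $g$ are $k$ times differentiable at $\bar x$ and $\bar v$, respectively, then $g^\square$ is $k$ times differentiable at $\bar x$.*

(b) *If $a$ and $g$ are of class $C^k$ near these points, then $g^\square$ is of class $C^k$ near $\bar x$.*

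*Proof.* Normalize, and let $T$ be the Taylor polynomial of $g$ of degree $k$ at $0$. Being a polynomial in $a$, the function $T^\square$ has the required property. So we may assume $T=0$. Put $g_t(v):=t^{-k}g(tv)$. Then

$$\langle g_t(\lambda_t(y)),\pi_t(y)\rangle=t^{-k}g^\square(ty).$$

(a) We use induction on $k$. If $k=1$, then $g(v)=o(|v|)$, and so $g^\square(x)=o(|x|)$ by (12).

Let $k\ge2$. By the induction hypothesis, applied at all nearby points, $\nabla^{k-1}g^\square$ exists near $0$. The derivative $\nabla^{k-1}a$ exists and is bounded near $0$, so $a\in\mathrm{Lip}^{k-1}$ there. Since $\nabla^jg(v)=o(|v|^{k-j})$ for $j\le k-1$, we have $\|g_t\|_{\mathrm{Lip}^{k-1}(B_R)}\to0$ as $t\downarrow0$. Now (13) with $s=k-1$ gives

$$\sup_{B_t}|\nabla^{k-1}g^\square|=o(t).$$

Thus $\nabla^{k-1}g^\square$ is differentiable at $0$, with derivative zero.

(b) By (a), $\nabla^kg^\square$ exists near $0$. This time $\|g_t\|_{\mathrm{Lip}^k(B_R)}\to0$, and (13) with $s=k$ gives $\sup_{B_t}|\nabla^kg^\square|\to0$. Hence the $k$th derivative is continuous at $\bar x$. The same argument applies at each nearby point. □

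Semismoothness compares a map with its own dilations, as Lemma 2.2 shows. Since $\pi$ need not be differentiable, we cannot make this comparison by the chain rule. Instead we apply Proposition 3.3 in one more variable.

**PROPOSITION 4.4.** *Let $k\ge0$ and $m:=\max\{k+1,d\}$. Let $\pi$ be locally bounded, $a$ of class $C^m$ near $\bar x$, and $g$ equivariant and of class $\mathrm{Lip}^{k+1}$ near $\bar v$.*

(a) *If $\nabla^kg$ is directionally differentiable at $\bar v$, then so is $\nabla^kg^\square$ at $\bar x$.*

(b) *If $\nabla^kg$ is semismooth at $\bar v$, then so is $\nabla^kg^\square$ at $\bar x$.*

(c) *Let $0<\rho\le1$, and let $a$ be of class $\mathrm{Lip}^{m(1+\rho)}$ near $\bar x$. If $\nabla^kg$ is $\rho$-order semismooth at $\bar v$, then so is $\nabla^kg^\square$ at $\bar x$.*

*Proof.* Normalize, and let $T$ be the Taylor polynomial of $g$ of degree $k$ at $0$. Then $\nabla^kT^\square$ is of class $C^1$, and in case (c) of class $\mathrm{Lip}^{1+\rho}$. So we may assume $T=0$. Put

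$$g_t(v):=t^{-k-1}g(tv),\qquad F_t(y):=t^{-k-1}g^\square(ty)=\langle g_t(\lambda_t(y)),\pi_t(y)\rangle.$$

For small $t>0$, the $g_t$ are bounded in $\mathrm{Lip}^{k+1}(B_R)$. By (13), the $F_t$ are bounded in $\mathrm{Lip}^{k+1}(B_1)$. In particular, $\nabla^kg^\square(0)=0$. Thus $\nabla^kg_t$ and $\nabla^kF_t$ are the quotients $\Phi_t$ of Lemma 2.2 for $\Phi=\nabla^kg$ and $\Phi=\nabla^kg^\square$.

Write $a_i=T_i+e_i$, where $T_i$ is a Taylor polynomial of $a_i$ at $0$. Its degree is $m$ in cases (a) and (b), and the largest integer below $m(1+\rho)$ in case (c). By (12), $a_i(x)=O(|x|^{d_i})$. Hence $T_i$ has no terms of degree below $d_i$, and $\tau^{-d_i}T_i(\tau y)$ is a polynomial in $(y,\tau)$.

There are $\delta\in(0,1]$ and a continuous, concave, nondecreasing function $\eta$ on $[0,\infty)$ with $\eta(0)=0$ such that

$$|\nabla^je_i(x)|\le\eta(|x|)^m|x|^{m-j},\qquad x\in B_\delta,\quad0\le j\le m.\tag{14}$$

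In case (c) we take $\eta(t)=Ct^\rho$. Shrinking $\delta$ and enlarging $\eta$, we may assume that (12) holds and $\pi$ is bounded on $B_\delta$, and that $\eta(t)\ge8t/\delta$ for $t\le1$.

(a) By (14), the data $t^{-d_i}a_i(ty)$ converge as $t\to0$. So $\langle\kappa(\lambda_t(y)),\pi_t(y)\rangle$ converges for every covariant $\kappa$ and every $y\in B_1$.

Directional differentiability of the Lipschitz map $\nabla^kg$ implies that $g_t$ converges locally uniformly, as $t\downarrow0$, to a continuous equivariant map. On $B_R$ this limit is a uniform limit of covariants, by the Weierstrass theorem and averaging. Since $\pi_t$ is bounded, $F_t(y)$ converges. By the Arzelà–Ascoli theorem, $\nabla^kF_t$ converges as well. This proves (a).

(b) and (c). Let $t$ be small and $t\le t'\le2t$. Write $F_{t'}-F_t=D_1+D_2$, where

$$D_1:=\langle(g_{t'}-g_t)(\lambda_{t'}),\pi_{t'}\rangle,\qquad D_2:=\langle g_t(\lambda_{t'}),\pi_{t'}\rangle-\langle g_t(\lambda_t),\pi_t\rangle.$$

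Both terms are of class $C^k$ on $B_1$, by (13). Let $\omega$ be the function in (5) for $\nabla^kg$. The derivatives of $g_{t'}-g_t$ of order at most $k$ vanish at $0$, so on $B_R$ they are all bounded by $C\omega(t)(t'-t)/t$. Using (13) with $s=k$ if $k\ge1$, and the boundedness of $\pi$ if $k=0$, we obtain

$$\sup_{B_1}|\nabla^kD_1|\le C\omega(t)\,\frac{t'-t}{t}.\tag{15}$$

By (a) and Lemma 2.2, it remains to prove

$$\sup_{B_1}|\nabla^kD_2|\le C\eta(t)\,\frac{t'-t}{t}.\tag{16}$$

Put $\ell:=t/\eta(t)\le\delta/8$ and $\Omega:=B_1\times(\eta(t)/2,\,3\eta(t))\subset\mathbb R^{q+1}$. A point $(y,\zeta)$ at distance less than $1$ from $\Omega$ satisfies $|y|<2$ and, for small $t$, $|\ell\zeta y|<\delta$. At such points define

$$(\hat\lambda,\hat\pi)(y,\zeta):=(\lambda_{\ell\zeta}(y),\pi_{\ell\zeta}(y)),\qquad\zeta\ne0.$$

For $\zeta=0$, take any cluster point of this bounded expression as $\zeta\to0$. Then $|\hat\lambda|\le2L$. Each component $\hat a_i$ of the data of $(\hat\lambda,\hat\pi)$ is the sum of a polynomial with bounded degree and coefficients and of

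$$\hat e_i(y,\zeta):=(\ell\zeta)^{-d_i}e_i(\ell\zeta y),\qquad\hat e_i(y,0):=0.$$

We claim that, with $C$ independent of $t$,

$$\|\hat a\|_{m,(y_0,\zeta_0)}\le C\qquad\forall(y_0,\zeta_0)\in\Omega.\tag{17}$$

Concavity of $\eta$ gives $\eta(\ell|\zeta|)\le\max\{\eta(t),|\zeta|\}$, and we have $\eta(t)\le2\zeta_0$. Differentiating $\hat e_i$ and using (14) and $m\ge d_i$, we find, for $\zeta\ne0$ and $j+j'\le m$,

$$|\partial_\zeta^j\nabla_y^{j'}\hat e_i(y,\zeta)|\le C\eta(\ell|\zeta|)^m|\zeta|^{-j}\le C\max\{\zeta_0,|\zeta|\}^m|\zeta|^{-j}.\tag{18}$$

In particular, $\hat e_i$ is bounded. Let $Q$ be its Taylor polynomial of degree $m-1$ at $(y_0,\zeta_0)$, and let $(y,\zeta)$ lie in the unit ball about that point. There are two cases.

*Case 1.* Suppose $|\zeta-\zeta_0|\le\zeta_0/2$. By (18), the derivatives of order $m$ are uniformly bounded on the segment joining the two points. So $|\hat e_i-Q|\le C|(y-y_0,\zeta-\zeta_0)|^m$.

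*Case 2.* Suppose $|\zeta-\zeta_0|>\zeta_0/2$. Then (18) gives $|\hat e_i|\le C|\zeta-\zeta_0|^m$. It also bounds each term of $Q$ by $C\zeta_0^{m-j}|\zeta-\zeta_0|^j\le C|\zeta-\zeta_0|^m$.

This proves (17). Apply Proposition 3.3 to $\chi g_t$ with $s=k+1$, and then Lemma 2.1(c). The function $H:=\langle g_t(\hat\lambda),\hat\pi\rangle$ satisfies $\|H\|_{\mathrm{Lip}^{k+1}(\Omega)}\le C$. Since

$$D_2(y)=H(y,t'/\ell)-H(y,t/\ell),$$

we get $|\nabla^kD_2|\le C(t'-t)/\ell$, which is (16). □

We refer to the following as the *listed properties* of a map at a point:

- continuity, or $k$-fold differentiability, at the point;
- membership in $\mathrm{Lip}^s$, or in $C^k$, near the point;
- membership in $\mathrm{Lip}^{k+1}$ near the point, with a $k$th derivative that is directionally differentiable, semismooth, or $\rho$-order semismooth ($0<\rho\le1$) at the point.

Propositions 4.2–4.4 give the following.

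**COROLLARY 4.5.** *If $\pi$ is locally bounded and the data are $C^\infty$, then $g^\square$ has at $\bar x$ each listed property that the equivariant map $g$ has at $\lambda(\bar x)$.*

For example, take $W=\mathbb R$ and $\pi\equiv1$. If a map from $U$ into an orbit space $V/G$ pulls back the generating invariants to $C^\infty$ functions, then its pullback preserves all the listed properties of invariant functions.

## 5. Applications to hyperbolic polynomials and Löwner operators

We first return to (1) and (2).

**PROPOSITION 5.1.** *Let the family* (1) *be hyperbolic with $c$ of class $\mathrm{Lip}^n$ near $\bar x$. Let $f$ be symmetric, and let $F=f\circ\lambda$. Properties of $c$ and $F$ refer to $\bar x$, and those of $f$ refer to $\lambda(\bar x)$.*

(a) *If $f$ and $c$ are both of class $\mathrm{Lip}^s$, both of class $C^k$, or both $k$ times differentiable, then $F$ has the same property.*

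(b) *Let $k\ge0$, $m:=\max\{k+1,n\}$, $f\in\mathrm{Lip}^{k+1}$, and $c\in C^m$. Then $\nabla^kF$ inherits directional differentiability and semismoothness from $\nabla^kf$. It inherits $\rho$-order semismoothness, $0<\rho\le1$, if $c\in\mathrm{Lip}^{m(1+\rho)}$.*

(c) *If $k\ge0$, $c\in\mathrm{Lip}^{\max\{k+2,2n\}}$, and $\nabla^kf$ is strongly semismooth, then $\nabla^kF$ is strongly semismooth.*

*Proof.* Parts (a) and (b) are Propositions 4.2–4.4 with $a=(c,1)$ and $d=n$. For $k<n$, part (c) is contained in (b).

The $i$th largest coordinate of a vector is a symmetric piecewise linear function. So the case $k=0$ shows that $\lambda$ itself is strongly semismooth at every point near $\bar x$ when $c\in\mathrm{Lip}^{2n}$.

Now let $k\ge n$. In the normalization, $K$ is the product of the permutation groups of the clusters of equal roots at $\bar x$, and $\lambda$ becomes $\lambda-\lambda(\bar x)$. Take as $\sigma_i$ the power sums within each cluster, of degrees up to the size of that cluster. The proof of Proposition 4.4(c) with $\rho=1$ applies through (15), because $a\in\mathrm{Lip}^{k+2}$. We need only prove (16) with $\eta(t)=t$.

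For small $\tau>0$, let $\dot\lambda_\tau(y)$ be the right derivative of $\lambda_\tau(y)$ in $\tau$. It exists because $\lambda$ is directionally differentiable. It is uniformly bounded on $B_2$, by Lemma 2.2 and the strong semismoothness of $\lambda$ at $0$.

Use $\dot\lambda_\tau$ as the weight, with $W=V=\mathbb R^n$. The gradients $\nabla\sigma_i$ generate the covariants. Indeed, the $j$th component of a covariant is invariant under the stabilizer of $j$. It is therefore a polynomial in $v_j$ with $K$-invariant coefficients, of degree less than the size of the cluster containing $j$. The data of $(\lambda_\tau,\dot\lambda_\tau)$ are thus

$$\tau^{-d_i}a_i(\tau y)\quad\text{and}\quad\partial_\tau\big(\tau^{-d_i}a_i(\tau y)\big)=\tau^{-d_i-1}b_i(\tau y),$$

where $a_i=\sigma_i\circ\lambda$ and $b_i(x):=\nabla a_i(x)x-d_ia_i(x)$.

These data are bounded on $B_2$, since $\lambda_\tau$ and $\dot\lambda_\tau$ are. Moreover, $a_i,b_i\in\mathrm{Lip}^{k+1}$ and $d_i+1\le k+1$. As in Lemma 4.1, their norms $\|\cdot\|_{k+1,y}$, and hence their norms $\|\cdot\|_{k,y}$, are uniformly bounded for $y\in B_1$.

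Apply Proposition 3.3 with $s=k$ to $\chi\nabla g_t$, where $g_t$ is the rescaled Taylor remainder of $f$. By Lemma 2.1(c), the functions $\langle\nabla g_t(\lambda_\tau),\dot\lambda_\tau\rangle$ are uniformly bounded in $\mathrm{Lip}^k(B_1)$. Now

$$D_2(y)=\int_t^{t'}\langle\nabla g_t(\lambda_\tau(y)),\dot\lambda_\tau(y)\rangle\,d\tau.$$

Taking $k$th differences in $y$ under the integral gives $|\nabla^kD_2|\le C(t'-t)$, as required. □

The normalization shows that, in the regularity hypotheses of Proposition 5.1, $n$ may be replaced by the largest multiplicity of a root of $P_{\bar x}$, or by $2$ if all roots are simple. We next show that the exponents cannot be lowered.

**PROPOSITION 5.2.** *Let $n\ge2$.*

(a) *If $s>0$ and $0<\mu<\max\{s,n\}$, there are a hyperbolic family with $c\in\mathrm{Lip}^\mu$ and a symmetric $f\in\mathrm{Lip}^s$ for which $F\notin\mathrm{Lip}^s$.*

(b) *If $k\ge0$ and $0<\mu<\max\{k+2,2n\}$, there are a hyperbolic family with $c\in\mathrm{Lip}^\mu$ and a symmetric $f$ with strongly semismooth $\nabla^kf$ for which $F$ does not have a strongly semismooth $k$th derivative.*

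*Proof.* Suppose first that $\mu<s$ in (a), or that $\mu<k+2$ in (b). Take $f(v)=\sum_iv_i$ and $P_x(z)=(z-|x|^{\mu'})^n$, $x\in\mathbb R$. Choose $\mu'$ to be a noninteger in $(\mu,s)$ for (a), and in $(\max\{\mu,k+1\},k+2)$ for (b). Then $F(x)=n|x|^{\mu'}$ is a counterexample.

It remains to treat $\mu<jn$, where $j=1$ in (a) and $j=2$ in (b). Let $Q$ be monic of degree $n$ with simple roots, one positive and the others negative. For some $b>0$, the same is true of $Q-\beta$ whenever $|\beta|\le b$. Its roots $\nu_1(\beta)>\dots>\nu_n(\beta)$ are smooth in $\beta$, and $\nu_1'(0)\ne0$.

Choose $\varepsilon>0$ with $\mu(1+\varepsilon)<jn$, and put $\beta(t):=b\sin(|t|^{-\varepsilon})$ and $\beta(0):=0$. For $x\in\mathbb R^2$, let $P_x$ have the roots

$$x_2+x_1^j\,\nu_i(\beta(x_1)),\qquad i=1,\dots,n.$$

Then $P_x(z)$ is a polynomial in $(x,z)$ minus $x_1^{jn}\beta(x_1)$. The $i$th derivative of the last term is $O(|x_1|^{jn-i(1+\varepsilon)})$ near $0$, so it belongs to $\mathrm{Lip}^\mu$. Take $f(v):=\sum_i\max\{0,v_i\}^s$, with $s=k+1$ in (b). Put $t_r:=(2\pi r)^{-1/\varepsilon}$ for $r=1,2,\dots$, where $\pi$ here is the usual constant.

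In (a), $F(t,0)=t^s\nu_1(\beta(t))^s$ for $t>0$. Hence, locally uniformly in $y\in\mathbb R$,

$$t_r^{-s}F(t_r+t_r^{1+\varepsilon}y,0)\to\nu_1(-b\sin\varepsilon y)^s.$$

If $F$ were $\mathrm{Lip}^s$ near $0$, the left-hand side would differ from a polynomial of degree less than $s$ by at most $Ct_r^{\varepsilon s}|y|^s$. The limit would then be a polynomial. But it is periodic and nonconstant.

In (b), $\nabla^kf$ is piecewise linear and hence strongly semismooth. On the other hand,

$$\Phi(t):=\partial_{x_2}^kF(t,0)=(k+1)!\,t^2\nu_1(\beta(t)).$$

The quantity $|t_r\Phi'(t_r)-\Phi(t_r)|$ has exact order $t_r^{2-\varepsilon}$. So $\Phi$ is not strongly semismooth at $0$, and neither is $\nabla^kF$, if it exists. □

We turn to Löwner operators. From here on, $f$ is a function from $\mathbb R$ to $\mathbb R$. We use the permutation action on $V=W=\mathbb R^n$ and the equivariant map

$$g(v):=(f(v_1),\dots,f(v_n)).\tag{19}$$

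It has at $v$ each listed property that $f$ has at all of $v_1,\dots,v_n$. As noted in the proof of Proposition 5.1, the covariants are generated by $(v_1^j,\dots,v_n^j)$, $0\le j<n$. So the data consist of $c$ and the moments

$$\sum_i\lambda_i(x)^j\pi_i(x),\qquad0\le j<n.\tag{20}$$

A homogeneous polynomial $p$ of degree $n$ on $\mathbb R^q$ is *Gårding hyperbolic* in the direction $e$ if $p(e)\ne0$ and $P_x(z):=p(ze-x)/p(e)$ has only real roots for every $x$. The coefficients of $P_x$ are polynomials in $x$. By Proposition 5.1, $\lambda$ is strongly semismooth, so its directional derivatives $\lambda'(x;h)$ exist. Define the *Löwner operator* $f^\square:\mathbb R^q\to\mathbb R^q$ by

$$\langle f^\square(x),h\rangle:=\sum_if(\lambda_i(x))\,\lambda_i'(x;h).\tag{21}$$

To see that this is linear in $h$, choose a polynomial $\psi$ such that $\psi'=f$ at the roots of $P_x$. Then (21) is the derivative at $x$ of the polynomial $\sum_i\psi(\lambda_i(\cdot))$. The same observation shows that (21) is the matrix function of [11] when $p$ is the determinant on symmetric matrices and $e=I$.

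**PROPOSITION 5.3.** *Let $p$ be any Gårding hyperbolic polynomial of degree $n\ge2$, and let $f:\mathbb R\to\mathbb R$.*

(a) *If $f$ has one of the listed properties at each of $\lambda_1(\bar x),\dots,\lambda_n(\bar x)$, then $f^\square$ has it at $\bar x$.*

(b) *The operator $f^\square$ has a listed property at every point if and only if $f$ does. In particular, $f^\square$ is strongly semismooth if and only if $f$ is.*

*Proof.* (a) Fix $h$ and put $\pi(x):=\lambda'(x;h)$. This weight is locally bounded because $\lambda$ is locally Lipschitz. The moment (20) is the derivative in the direction $h$ of the polynomial $(j+1)^{-1}\sum_i\lambda_i^{j+1}$. So the data are polynomials. Corollary 4.5, with $g$ given by (19), applies to $\langle f^\square(\cdot),h\rangle$. Let $h$ run through a basis.

(b) One direction is (a). The other follows from $\langle f^\square(te),e\rangle=nf(t)$. □

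Here is a consequence for Newton's method. Consider the hyperbolicity cone $\{x:\lambda_n(x)\ge0\}$ and the penalty function

$$\Psi(x):=\tfrac12\sum_i\min\{0,\lambda_i(x)\}^2,$$

which vanishes exactly on the cone. It is convex, since every convex symmetric function of the roots of a Gårding hyperbolic polynomial is convex [4]. Its gradient is the Löwner operator of $\min\{0,\cdot\}$, so it is strongly semismooth.

Let $\phi\in C^{2,1}$ be strongly convex, let $\tau>0$, and put $H:=\nabla\phi+\tau\nabla\Psi$. The elements of $\partial H$ have uniformly bounded inverses. At the minimizer $x^*$ of $\phi+\tau\Psi$, the Newton step $x^+=x-J^{-1}H(x)$, $J\in\partial H(x)$, of [24] therefore satisfies

$$x^+-x^*=-J^{-1}\big(H(x)-H(x^*)-J(x-x^*)\big)=O(|x-x^*|^2).$$

Thus the method is locally quadratically convergent on this penalized problem for every hyperbolicity cone, whatever the multiplicities of the roots at $x^*$.

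Our last result removes symmetry from the matrix setting. For a matrix $M$ with real eigenvalues, $f(M)$ denotes the usual primary matrix function.

**PROPOSITION 5.4.** *Let $M(x)$, $x\in U$, be real $n\times n$ matrices whose eigenvalues are all real.*

(a) *Suppose that $M$ is $C^\infty$ and $M(x)=S(x)\operatorname{diag}[\lambda(x)]S(x)^{-1}$, with $S$ and $S^{-1}$ locally bounded but not necessarily continuous. If $f$ has a listed property at each eigenvalue of $M(\bar x)$, then $f(M(\cdot))$ has it at $\bar x$.*

(b) *Without any assumption of diagonalizability, if $s>0$, $M\in\mathrm{Lip}^{\max\{s,n\}}$, and $f\in\mathrm{Lip}^{s+n-1}$, then $f(M(\cdot))\in\mathrm{Lip}^s$. The exponent $s+n-1$ cannot be lowered.*

*Proof.* (a) Fix an entry $(\alpha,\beta)$ and put $\pi_i:=S_{\alpha i}(S^{-1})_{i\beta}$. The moments (20) are the entries $(M^j)_{\alpha\beta}$, which are $C^\infty$. With $g$ as in (19), we have $g^\square=f(M)_{\alpha\beta}$. Apply Corollary 4.5.

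(b) Let $\sum_{j<n}f_j(v)z^j$ be the Hermite interpolation polynomial of $f$ at the nodes $v_1,\dots,v_n$. Each $f_j$ is symmetric. By Newton's formula, it is a combination, with polynomial coefficients, of divided differences of $f$ of order less than $n$. A divided difference of order $i$ is an integral of $f^{(i)}$ over convex combinations of the nodes. Hence $f_j\in\mathrm{Lip}^s$.

Since $f(M)=\sum_{j<n}f_j(\lambda)M^j$, Proposition 5.1(a) gives the result. For sharpness, let $M(x)$ be the Jordan block with eigenvalue $x\in\mathbb R$. The upper right entry of $f(M(x))$ is then $f^{(n-1)}(x)/(n-1)!$. □

Taking $M(x)=x$ on the symmetric matrices in (a) recovers the local inheritance results of [11], together with their analogues of every order.

## 6. Final remarks

We have shown that the passage of regularity from a function to its spectral lift requires only bounded weights and sufficient smoothness of finitely many polynomial invariants. For symmetric functions of real roots, the required smoothness of the coefficients has been determined exactly in the Hölder scale, both for the classes $\mathrm{Lip}^s$ and for strong semismoothness.

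Three matters are not settled here. First, the constant in (8) comes from a compactness argument, and we have not estimated its growth with $n$. Second, we do not know whether the exponent in Proposition 5.1(b) is optimal for $0<\rho<1$. Third, the Löwner operator of $\max\{0,\cdot\}$ need not be the metric projection onto a general hyperbolicity cone. Proposition 5.3 therefore does not by itself extend the complementarity reformulation of [11] to such cones. Metric projections can be less regular: for any $\rho>0$, the projection onto some slice of a positive semidefinite cone fails to be $\rho$-order semismooth [10].
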